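# The Overhead of Lapped Packets for Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many basis functions are needed to represent a bandlimited signal in one packet of a lapped orthogonal transform. On a sharply cut unit interval, capturing signals of bandlimit $\Omega$ to squared error $\epsilon$ takes the Nyquist count $\Omega/\pi$ plus an overhead that grows like $\log\Omega$. We show that for every continuous symmetric window with monotone edges and overlap $\eta<1/2$, the overhead is bounded uniformly in $\Omega$. We then optimize over these windows. Write $L=\log(1/\epsilon)$. If the window may depend on $\epsilon$ and $\eta\le1/4$, the least overhead is $\pi^{-2}L\log(1/\eta)+O(L+\log(1/\eta))$. If one window must serve for all $\epsilon$, its overhead is at least $(2/\pi^2-o(1))L\log\log L$ along a sequence $\epsilon\to0$. We construct a window whose overhead is asymptotic to this bound.

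## 1 Introduction

We consider the cost of cutting a bandlimited signal into orthogonal, compactly supported pieces. The streaming reconstruction algorithm of Romberg [1] splits a signal into overlapping packets $x_k(t)$ using the lapped orthogonal transform (LOT), and keeps $N$ coefficients from each. The depth $N$ sets the size of every matrix that the algorithm factors. To keep it small, [1, §2.2] proposes using the leading eigenfunctions of the bandlimiting operator compressed to a packet. A numerical example there shows eigenvalues that closely follow those of the classical Slepian operator.

For the Slepian operator on a unit interval, the number of eigenvalues above a fixed $\epsilon$ is [2]

$$
\frac{\Omega}{\pi}+\frac1{\pi^2}\log\frac{1-\epsilon}{\epsilon}\,\log\Omega+o(\log\Omega),\qquad \Omega\to\infty. \tag{1}
$$

We ask whether lapped packets obey the same law, and how small a good window can make the second term.

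They obey a different law. For every continuous symmetric window with monotone edges and overlap $\eta<1/2$, the excess over $\Omega/\pi$ stays bounded as $\Omega$ grows. We call its supremum over $\Omega$ the *overhead*. With $L=\log(1/\epsilon)$, its behavior within this class of windows is as follows.

| Window | Overhead |
|---|---|
| best window for a given $\epsilon$, with $\eta\le1/4$ | $\frac1{\pi^2}L\log\frac1\eta+O(L+\log\frac1\eta)$ |
| best single window, in the sense of $\limsup_{\epsilon\to0}$ | $(\frac{2}{\pi^2}+o(1))\,L\log\log L$ |
| the window used in [1], as $\epsilon\to0$ | of exact order $L^2$ |

In the first line, the overlap takes over the role that the bandwidth plays in (1), with the same constant. The second line is our main result. It says that not knowing the accuracy in advance costs a factor of order $\log\log\log(1/\epsilon)$.

Section 2 defines the packets and the overhead. Section 3 reduces the problem to the singular values of a Hankel matrix that does not involve $\Omega$, and Section 4 collects tools for counting them. Sections 5, 6 and 7 establish the three lines of the table.

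### Related work

For sharp time limiting, Karnik, Romberg and Davenport [3] gave a non-asymptotic upper bound with the leading constant of (1). Kulikov and Larsen [4] give bounds of sharp order for very small $\epsilon$, and Azimifard [5] obtains explicit bounds from a Hankel factorization. The streaming beamformer of [6] chooses its dimension using [3]. All of these bounds grow with $\Omega$, as (1) requires.

Windows for local cosine bases [7, 8] have been optimized for compressing sinusoids by Matviyenko [9] and for spectral concentration by Bäckström [10]. These works optimize the window for a trigonometric basis, whereas we allow any basis inside the packet. Our normalization of the window in Section 3 is in the spirit of the biorthogonal bases in [9]. Israel [11] used the Fourier decay of Gevrey windows to bound Slepian eigenvalue counts, with a dependence $L^{1+\alpha}$ on the accuracy. Fourier decay cannot supply the rate $L\log\log L$, since no nonzero compactly supported function has a transform that is $O(e^{-c|\omega|/\log|\omega|})$.

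Our tools come from Hankel operators [12] and rational approximation. Zolotarev's functions [13] are also used in [3]. Rational steps with geometrically spaced zeros are due to Newman [14]. Obtaining a sharp constant from *products* of singular values is Parfenov's idea [15]. The closest precedent we know for the lower bound in Section 6 is Gonchar's theorem [16] that a nonzero function with geometrically convergent rational approximants cannot vanish on an interval. We have not found the rate in Section 6, or its constant, in the literature.

## 2 Packets and their depth

Fix $0<\eta<1/2$. Throughout, a *window* is a continuous function $g:\mathbb R\to[0,1]$ that vanishes for $t\le-\eta$, is nondecreasing on $(-\infty,1/2]$, and obeys

$$
g(1-t)=g(t),\qquad g(t)^2+g(-t)^2=1\quad\text{for }|t|\le1/2 .
$$

Put $\omega_n=\pi(n-\frac12)$ and $\phi_n(t)=\sqrt2\cos\omega_nt$. The functions $g(t-k)\phi_n(t-k)$, for $k\in\mathbb Z$ and $n\ge1$, are an orthobasis of $L_2(\mathbb R)$ [7, 8]. Let $\mathcal W_k$ be their closed span for fixed $k$, and let $P_k$ be the projection onto it. The $k$th packet of $x$ is $P_kx$.

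Let $B_\Omega$ be the projection onto the space $PW_\Omega$ of signals with spectrum in $[-\Omega,\Omega]$, in radians. The operator of [1, §2.2] is a constant multiple of $P_0B_\Omega P_0$. Let $N_g(\Omega,\epsilon)$ be the number of eigenvalues of $P_0B_\Omega P_0$ that exceed $\epsilon$. Equivalently, it is the least dimension of a subspace $\mathcal V\subset\mathcal W_0$ such that

$$
\operatorname{dist}(P_0x,\mathcal V)^2\le\epsilon\|x\|^2\quad\text{for all }x\in PW_\Omega .
$$

The *overhead* of the window is

$$
\Delta_g(\epsilon)=\sup_{\Omega>0}\Big(N_g(\Omega,\epsilon)-\frac\Omega\pi\Big).
$$

We describe a window by its *profile*. This is the $2$-periodic function $q$ with $q(1-t)=q(t)$ and

$$
q(t)=\frac{g(t)-g(-t)}{g(t)+g(-t)},\qquad|t|\le1/2 .
$$

The profile is continuous, odd, nondecreasing on $[-1/2,1/2]$, and equal to $1$ on $[\eta,1-\eta]$. Conversely, every function with these properties is the profile of the window given by $g=(1+q)/\sqrt{2+2q^2}$ on $[-1/2,1/2]$.

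## 3 Reduction to a Hankel matrix

For a compact operator $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its singular values, and let $\nu(A,\tau)$ be the number that exceed $\tau$. Define

$$
\Gamma_{ij}=\int_0^1q(t)\sin\big(\pi(i+j+1)t\big)\,dt,\qquad i,j\ge0 .
$$

Up to a unimodular constant, this is the Hankel matrix of the Fourier coefficients of $q$. Hence $\|\Gamma\|\le1$, and $\Gamma$ is compact because $q$ is continuous [12, Ch. 1].

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every window and every $0<\epsilon<1/16$,*

$$
\nu(\Gamma,4\sqrt\epsilon)-\frac{CL}{1-2\eta}
\le\liminf_{\Omega\to\infty}\Big(N_g(\Omega,\epsilon)-\frac\Omega\pi\Big)
\le\Delta_g(\epsilon)
\le\nu\Big(\Gamma,\frac{\sqrt\epsilon}6\Big)+\frac{CL}{1-2\eta}.
$$

*Moreover, for each $\Omega$ there is a subspace $\mathcal V\subset\mathcal W_0$, of dimension at most $\Omega/\pi$ plus the right-hand side, whose shifts $\mathcal V_k$ obey $\sum_k\operatorname{dist}(P_kx,\mathcal V_k)^2\le\epsilon\|x\|^2$ for all $x\in PW_\Omega$.*

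In particular, the overhead is finite. The last statement shows that our upper bounds also control the error over the entire stream. The first inequality shows that our lower bounds hold at all sufficiently large bandwidths.

### Proof of Theorem 3.1

*Folding.* Let $\mathcal C$ be the space of functions that are even about $0$ and odd about $1$, with the norm $\|\cdot\|_*$ of $L_2[0,1]$. The $\phi_n$ are an orthobasis of $\mathcal C$, and $f\mapsto gf$ is an isometry from $\mathcal C$ onto $\mathcal W_0$. Define $Ux\in\mathcal C$ by

$$
Ux(t)=\frac{g(t)x(t)+g(-t)x(-t)-g(2-t)x(2-t)}{\rho(t)},\qquad0\le t\le1,
$$

where $\rho(t)=g(t)+g(-t)+g(2-t)\in[1,\sqrt2]$. Extend $\rho$ evenly about $0$ and $1$. Folding the integral $\langle x,gf\rangle$ onto $[0,1]$ shows that $P_0x=\Lambda Ux$, where $\Lambda f=g\rho f$ and

$$
\|f\|_*\le\|\Lambda f\|\le\sqrt2\,\|f\|_* .
$$

These formulas involve $x$ only on $I=[-\eta,1+\eta]$, and $\|P_0x\|\le\|x\|_{L_2(I)}$.

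Put $\tilde\phi_n=\sqrt2\sin\omega_nt$. Direct substitution gives $U\phi_n=\phi_n$ and $U\tilde\phi_n=q\tilde\phi_n$. Let $\mathcal T_M$ be the span of the $\phi_n$ and $\tilde\phi_n$ with $n\le M$. Write $|||y|||$ for the Euclidean norm of the coefficients of $y\in\mathcal T_M$, so that $\int_{-1}^1|y|^2=2|||y|||^2$. Split the output coordinates into $n\le M$ and $n>M$. Then $U$ acts on $\mathcal T_M$ by the matrix

$$
\begin{bmatrix}\mathrm{Id}&T\\0&\Gamma_M\end{bmatrix}
=\begin{bmatrix}\mathrm{Id}&0\\0&\Gamma_M\end{bmatrix}
\begin{bmatrix}\mathrm{Id}&T\\0&\mathrm{Id}\end{bmatrix},\qquad\|T\|\le1. \tag{2}
$$

By the product-to-sum formula, the entries of $\Gamma_M$ are

$$
\langle q\tilde\phi_{M-j},\phi_{M+1+i}\rangle_*=\Gamma_{i,\,2M-1-j}-\Gamma_{i,j},\qquad i\ge0,\quad0\le j<M .
$$

Thus $\Gamma_M$ is $\Gamma$ times a matrix of norm $\sqrt2$. Since $\Gamma$ is compact, $\Gamma_M$ (padded with zeros) also converges to $-\Gamma$ in norm as $M\to\infty$.

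*A bandlimited cutoff.* Let $\delta=\epsilon/32$ and $\kappa=8/(1-2\eta)$. Let $\varphi$ be the probability density proportional to $(\sin\kappa t/\kappa t)^{2n}$. Its mass outside $|t|\le\frac12-\eta$ is at most $4\cdot(3.2)^{-2n}$, which is below $\delta$ for some $n=O(L)$. Then $\chi=1_{[-1/2,3/2]}*\varphi$ is nonnegative, has bandlimit $\Omega_0=O(L/(1-2\eta))$, and obeys

$$
\sum_k\chi(t+2k)=1,\qquad\chi\ge1-\delta\ \text{ on }I .
$$

*Upper bound.* For $x\in PW_\Omega$, put

$$
y(t)=\sum_k(-1)^k(\chi x)(t+2k),\qquad\mathcal E=\int\chi|x|^2 .
$$

The Fourier coefficients of $y$ are samples of $\widehat{\chi x}$ at the points $\pm\omega_n$. So $y\in\mathcal T_M$ for some $M\le(\Omega+\Omega_0)/\pi+\frac12$ that does not depend on $x$. By Cauchy–Schwarz, $2|||y|||^2\le\mathcal E$, and for $t\in I$,

$$
|y(t)-x(t)|^2\le2\delta^2|x(t)|^2+2\delta\sum_{k\ne0}(\chi|x|^2)(t+2k).
$$

Integrating gives $\|y-x\|^2_{L_2(I)}\le2\delta\mathcal E=\epsilon\mathcal E/16$.

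Let $\mathcal V'$ be spanned by $\phi_1,\dots,\phi_M$ and the left singular vectors of $\Gamma_M$ with singular value above $\sqrt\epsilon/4$. Its dimension is at most $M+\nu(\Gamma,\sqrt\epsilon/6)$. By (2), $Uy$ is within $\frac14\sqrt\epsilon\,|||y|||$ of $\mathcal V'$. With $\mathcal V=\Lambda\mathcal V'$, we obtain

$$
\operatorname{dist}(P_0x,\mathcal V)\le\tfrac14\sqrt{\epsilon\mathcal E}+\tfrac14\sqrt{\epsilon\mathcal E}.
$$

Apply this to each integer shift of $x$, square, and sum using $\sum_k\chi(t-k)=2$. This proves the last statement of the theorem, and with it the upper bound.

*Lower bound.* Let $M$ be the number of $\omega_n\le\Omega-\Omega_0$. The last factor in (2) has an inverse of norm at most $2$. So $\mathcal T_M$ has a subspace of dimension $M+\nu(\Gamma_M,4\sqrt\epsilon)$ on which $\|Uy\|_*\ge2\sqrt\epsilon\,|||y|||$.

For $y$ in this subspace with $|||y|||=1$, the signal $x=\chi y$ lies in $PW_\Omega$. It obeys $\|x\|\le\sqrt2$ and $\|x-y\|_{L_2(I)}\le\sqrt2\delta$. Therefore

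$$
\|P_0x\|\ge2\sqrt\epsilon-\sqrt2\delta>\sqrt\epsilon\,\|x\| .
$$

The min-max principle gives $N_g\ge M+\nu(\Gamma_M,4\sqrt\epsilon)$. Finally, $M\ge(\Omega-\Omega_0)/\pi-\frac12$, and $\nu(\Gamma_M,4\sqrt\epsilon)\ge\nu(\Gamma,4\sqrt\epsilon)$ for large $M$. ∎

## 4 Counting singular values

### 4.1 Integral kernels

For a bounded $2$-periodic $f$, let $H_f$ be the operator on $L_2[-1,1]$ with principal value kernel

$$
\frac{f(t)-f(t')}{4\sin(\pi(t-t')/2)} .
$$

Up to unimodular multipliers, $H_f$ is the commutator of $f$ with the projection onto nonnegative frequencies. So $\|H_f\|\le\|f\|_\infty$, and the singular values of $H_q$ are those of $\Gamma$, each repeated twice.

For lower bounds, we substitute $x=\tan(\pi t/2)$ and write $Q(x)=q(t)$. Then $H_q$ is unitarily equivalent to the operator on $L_2(\mathbb R)$ with kernel

$$
\frac1{2\pi}\,\frac{Q(x)-Q(x')}{x-x'},\qquad\text{where }Q(-x)=-Q(x),\quad Q(1/x)=Q(x). \tag{3}
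$$

For upper bounds, we put $s=\sin\pi t$. If $R$ is rational with no poles on $[-1,1]$, we write $H[R]$ for $H_f$ with $f(t)=R(s)$. Its kernel is

$$
\frac12\cos\frac{\pi(t+t')}2\cdot\frac{R(s)-R(s')}{s-s'}. \tag{4}
$$

The divided difference has rank at most $\deg R$, so $H[R]$ has rank at most $2\deg R$.

**Lemma 4.1.** *Let $0<a<b$ and $A=\log(b/a)$. The operator $\mathcal K$ on $L_2[a,b]$ with kernel $1/(x+x')$ obeys $\sigma_j(\mathcal K)\ge e^{-\pi^2j/A}$ for all $j\ge1$.*

*Proof.* In the variable $\log x$, the operator is convolution with $1/(2\cosh(u/2))$ on an interval of length $A$. The Fourier transform of this kernel is $\pi/\cosh\pi\xi$. A step function with $j$ equal steps on the interval has at least the fraction $4/\pi^2$ of its energy in $|\xi|\le\pi j/A$. On this $j$-dimensional space, the Rayleigh quotient is therefore at least $4/(\pi\cosh(\pi^2j/A))\ge e^{-\pi^2j/A}$. ∎

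### 4.2 An integrated count

To keep sharp constants, we will use

$$
\Phi(A,\ell)=\int_{-\infty}^\ell\nu(A,e^{-u})\,du=\max_{n\ge0}\Big(n\ell+\sum_{j\le n}\log\sigma_j(A)\Big).
$$

This quantity is additive over direct sums and does not increase under compression. Multiplying $A$ by an operator of norm $c$ costs at most a shift of $\ell$ by $\log c$.

**Lemma 4.2.** *The following hold for compact operators $A$, $B$, $Y$, $Z$.*

*(a) $\Phi(A+B,\ell)\le\Phi(A,\ell+\log2)+\Phi(B,\ell+\log2)$.*

*(b) If $\ell\ge0$, $\|A\|\le3$, and $A-B$ is within $e^{-\ell}/2$ of an operator of rank $d$, then $\Phi(A,\ell)\le\Phi(B,\ell+\log2)+d(\ell+\log3)$.*

*(c) If $\|D\|\le1$, then $\Phi(Y^{\mathrm T}DY,\ell)\le2\Phi(Y,\ell/2)$.*

*(d) If $A=\begin{bmatrix}0&Z\\Z^*&B\end{bmatrix}$, then $\Phi(A,\ell)\ge2\Phi(Z,\ell)$.*

*Proof.* Parts (a) and (b) follow by integrating $\nu(A+B,\tau+\tau')\le\nu(A,\tau)+\nu(B,\tau')$. Part (c) follows from Horn's inequality $\prod_{j\le n}\sigma_j(AB)\le\prod_{j\le n}\sigma_j(A)\sigma_j(B)$; see [17, Ch. II] for both inequalities.

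For (d), compress $A$ to the first $n$ left and first $n$ right singular vectors of $Z$. The determinant of the compression has modulus $\prod_{j\le n}\sigma_j(Z)^2$, whatever $B$ is. This is a lower bound for $\prod_{j\le2n}\sigma_j(A)$. ∎

## 5 Windows tuned to the accuracy

When the accuracy is known in advance, the overlap plays the role of a reciprocal bandwidth in (1).

**Theorem 5.1.** *For $0<\eta\le1/4$ and $0<\epsilon<1/16$, the least overhead among windows with overlap $\eta$ is*

$$
\min_g\Delta_g(\epsilon)=\frac1{\pi^2}\log\frac1\epsilon\,\log\frac1\eta+O\Big(\log\frac1\epsilon+\log\frac1\eta\Big),
$$

*where the minimum is understood as an infimum and the implied constant is absolute.*

### Proof of Theorem 5.1

For the lower bound, let $a=\tan(\pi\eta/2)$. Every profile has $Q=1$ on $[a,1/a]$ and $Q=-1$ on $[-1/a,-a]$. The compression of (3) to these two intervals has zero diagonal blocks. Its off-diagonal blocks are copies of $\mathcal K/\pi$, with $A=2\log(1/a)$. Lemma 4.1 gives $\sigma_j(\Gamma)\ge\pi^{-1}e^{-\pi^2j/A}$, so

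$$
\nu(\Gamma,4\sqrt\epsilon)\ge\frac{2\log(1/a)}{\pi^2}\log\frac1{4\pi\sqrt\epsilon}-1 .
$$

Now apply Theorem 3.1.

For the upper bound, let $a=\sin\pi\eta$. We use Zolotarev's solution of his third problem, with the estimate in [13, §3]. For each $m$, there are $\alpha_1,\dots,\alpha_m\in[a,1]$ such that

$$
r(s)=\prod_{j=1}^m\frac{\alpha_j-s}{\alpha_j+s}
\quad\text{obeys}\quad
\max_{[a,1]}|r|\le\theta:=2\exp\Big(-\frac{\pi^2m}{2\log(4/a)}\Big).
$$

Take $m=\lceil2\pi^{-2}\log(4/a)\log(36/\sqrt\epsilon)\rceil$, so that $\theta\le\sqrt\epsilon/18$.

The function $R=(1-r)/(1+r)$ is odd and has degree at most $m$. It increases on $[0,a]$ and is within $3\theta$ of $1$ on $[a,1]$. Define a profile by $q=R(s)/R(a)$ when $|s|\le a$, and $q=\operatorname{sign}s$ otherwise. Then $|q-R(s)|\le3\theta$, so $H_q$ is within $\sqrt\epsilon/6$ of an operator of rank at most $2m$. Thus $\nu(\Gamma,\sqrt\epsilon/6)\le m$, and Theorem 3.1 completes the proof. ∎

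## 6 One window for every accuracy

The window in the last section changes with $\epsilon$. A fixed window cannot keep the overhead linear in $L$, but it can come very close.

**Theorem 6.1.** *Fix $0<\eta<1/2$. Every window obeys*

$$
\limsup_{\epsilon\to0}\frac{\Delta_g(\epsilon)}{\log\frac1\epsilon\,\log\log\log\frac1\epsilon}\ge\frac2{\pi^2}.
$$

*There is a window for which this ratio converges to $2/\pi^2$.*

The triple logarithm arises as follows. As the profile approaches $1$, it passes through the levels $1-e^{-2^k}$. The distances between consecutive passages have a finite sum, so infinitely many of them are shorter than $1/k$. A passage of width $w$ costs about $L\log(1/w)$ basis functions, and the passage that matters at accuracy $\epsilon$ has $k\approx\log_2L$.

The theorem is asymptotic. At practical accuracies, the $O(L)$ terms in Theorem 3.1 are not negligible by comparison.

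We will prove that every window has

$$
\limsup_{\ell\to\infty}\frac{\Phi(\Gamma,\ell)}{\ell^2\log\log\ell}\ge\frac2{\pi^2}, \tag{5}
$$

and that for one window this ratio converges to $2/\pi^2$.

These two facts imply the theorem. Indeed, $\Phi(\Gamma,\ell)=\int_0^\ell\nu(\Gamma,e^{-u})\,du$, so (5) gives

$$
\limsup_{\ell\to\infty}\frac{\nu(\Gamma,e^{-\ell})}{\ell\log\log\ell}\ge\frac4{\pi^2}.
$$

If the ratio in (5) converges to $2/\pi^2$, then this last ratio converges to $4/\pi^2$. To see this, note that the integrand is monotone, and compare it with its averages over $[\ell,(1+\delta)\ell]$ and $[(1-\delta)\ell,\ell]$ for small $\delta$. Theorem 3.1 then applies with $\ell=L/2+O(1)$.

### 6.1 The cost of a narrow passage

Let $\eta_0\in(0,\eta]$ be the first positive point at which $q=1$. For $\ell>0$, let $t(\ell)$ be the first positive point at which $q=1-e^{-\ell}$. Then $t(\ell)$ increases strictly to $\eta_0$.

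**Proposition 6.2.** *For each window there are constants $C$ and $\ell_0$ such that, whenever $\ell_0\le\ell'\le\ell-4$,*

$$
\Phi(\Gamma,\ell)\ge\frac2{\pi^2}(\ell-\ell'-4)^2\log\frac1{t(\ell)-t(\ell')}-C\ell^2 .
$$

*Proof.* We use the kernel (3). Put $a=\tan(\pi\eta_0/2)\in(0,1)$ and $I_0=[a-r,a+r]$. Choose $r$ so small that the four intervals $\pm I_0$, $\pm1/I_0$ are separated by more than the largest of their lengths.

Between two different intervals, $1/(x-x')$ has a geometrically convergent Taylor expansion about the midpoint of the first. Hence the compression of $H_q$ to the four intervals differs from its block diagonal part by an operator of rank $O(\ell)$ plus one of norm at most $e^{-\ell}$. By the symmetries in (3), the four diagonal blocks are unitarily equivalent up to sign.

Let $x_1<x_2$ be the images of $t(\ell')$ and $t(\ell)$. Then $x_2-x_1\le\pi(t(\ell)-t(\ell'))$. Choose $\ell_0$ so that $x_1\ge a-r/2$, and put

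$$
E_-=[a-r,x_1],\qquad E_+=[x_2,a+r].
$$

Replace $Q$ by $1$ on $E_+$, which changes the block on $I_0$ by at most $e^{-\ell}$ in norm. The compression of the new block to $E_+\cup E_-$ has the form in Lemma 4.2(d), where $Z$ has kernel

$$
\frac{1-Q(x')}{2\pi(x-x')},\qquad x\in E_+,\quad x'\in E_- .
$$

On $E_-$ we have $1-Q\ge e^{-\ell'}$. Measured from $(x_1+x_2)/2$, each of $E_\pm$ contains all distances from $(x_2-x_1)/2$ to $r/2$. So Lemma 4.1 gives

$$
\sigma_j(Z)\ge\frac{e^{-\ell'}}{2\pi}e^{-\pi^2j/A},\qquad A=\log\frac r{x_2-x_1}.
$$

Since $\log8\pi<4$, setting $\lambda=\ell-\ell'-4$ yields

$$
\Phi(Z,\ell-\log4)\ge\sum_{j\ge1}\Big(\lambda-\frac{\pi^2j}A\Big)_+\ge\frac{A\lambda^2}{2\pi^2}-\lambda .
$$

The direct sum of the four modified compressions differs from a compression of $H_q$ by rank $O(\ell)$ plus norm $2e^{-\ell}$. Lemma 4.2(b) and (d) therefore give

$$
8\,\Phi(Z,\ell-\log4)\le\Phi(H_q,\ell)+O(\ell^2)=2\Phi(\Gamma,\ell)+O(\ell^2).
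$$

Combining the last two displays proves the proposition. ∎

To prove (5), fix $b>1$. The increments $t(b^k)-t(b^{k-1})$ have a finite sum, so infinitely many of them are at most $1/k$. Apply Proposition 6.2 for these $k$, with $\ell=b^k$ and $\ell'=b^{k-1}$. Since $\log k\sim\log\log\ell$, the limit superior in (5) is at least $2\pi^{-2}(1-1/b)^2$. Now let $b\to\infty$.

### 6.2 Construction of the window

We build the profile from an infinite product of rational steps. Let $a=\sin\pi\eta$. For $k\ge k_0$, where $k_0$ is large, set

$$
c_k=-a+\frac1{\log k},\qquad w_k=\frac{c_k-c_{k+1}}4\sim\frac1{4k\log^2k},\qquad n_k=2^k .
$$

The $w_k$ decrease, and we may assume $c_{k_0}<0$. Let $\mathcal A_k$ be the set of numbers $2^jw_k\le2$ with $j\ge0$. It has $O(\log k)$ elements, whose sum is at most $4$. Define

$$
\beta_k(y)=\prod_{\alpha\in\mathcal A_k}\frac{\alpha-y}{\alpha+y},\qquad
T_k(y)=\frac1{1+\beta_k(y)^{2n_k}},
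$$

$$
S_k(s)=e^{-n_k}+(1-e^{-n_k})\,T_k(s-c_k),\qquad
F_k(s)=(2+s)\prod_{m=k_0}^kS_m(s).
$$

On the real line, $0\le T_k\le1$ and $T_k(-y)=1-T_k(y)$. The function $T_k$ increases on $[-w_k,w_k]$. For $y\in[w_k,2]$, one factor of $\beta_k$ has modulus at most $1/3$, and the Schwarz–Pick lemma in the right half-plane gives $|\beta_k'(y)|\le1/(2y)$. Hence

$$
1-T_k(y)\le9^{-n_k},\qquad|T_k'(y)|\le\frac{3n_k9^{-n_k}}{w_k}\qquad\text{on }[w_k,2].
$$

It follows that $(\log S_k)'\ge-3n_k(e/9)^{n_k}/w_k$ on $[-1,1]$. For large $k_0$, these lower bounds sum to more than $-1/3$. Since $(\log(2+s))'\ge1/3$, every $F_k$ is nondecreasing on $[-1,1]$. The $F_k$ decrease with $k$, and we call their limit $F$.

Put $d_k=c_k-w_k$, which decreases to $-a$. For $s\le d_k$, we have $0\le F\le F_k\le6e^{-n_k}$. For $s\ge d_k$ and $m>k$, we have $s-c_m\ge w_m$, so $\prod_{m>k}S_m(s)\ge1-e^{-n_k}$. Using also $S_m\ge e^{-n_m}$, we obtain

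$$
\max_{[-1,1]}|F-F_k|\le6e^{-n_k},\qquad\tfrac12e^{-2n_k}\le F(d_k)\le6e^{-n_k}. \tag{6}
$$

Thus $F$ is continuous and nondecreasing, and it vanishes exactly on $[-1,-a]$. Set

$$
u(t)=F(\sin\pi t),\qquad v(t)=u(-t),\qquad q=\frac{u-v}{u+v}.
$$

We have $0<F(0)\le u+v\le6$, and $q$ is the profile of a window with overlap $\eta$.

For this window, the lower bound holds along all large $\ell$. Let $\theta_k\in(0,\eta)$ solve $\sin\pi\theta_k=-d_k$. Since $1-q=2v/(u+v)$, (6) gives

$$
t(n_k/2)\le\theta_k\le t(3n_k)
$$

for large $k$. Fix an integer $J\ge4$. Given $\ell$, choose $k$ with $n_k/4<\ell\le n_k/2$, and take $\ell'=3n_{k-J}\le12\cdot2^{-J}\ell$. Then

$$
t(\ell)-t(\ell')\le\theta_k-\theta_{k-J}=O(J/k).
$$

Applying Proposition 6.2, and then letting $J\to\infty$, gives

$$
\liminf_{\ell\to\infty}\frac{\Phi(\Gamma,\ell)}{\ell^2\log\log\ell}\ge\frac2{\pi^2}. \tag{7}
$$

### 6.3 The matching upper bound

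Comparing kernels gives the identity

$$
H_q=\frac2{u+v}\,\big(H_u\,v-H_v\,u\big)\,\frac1{u+v},
$$

where functions act by multiplication. The operators $H_u$ and $H_v$ have the same singular values. So Lemma 4.2(a) gives $\Phi(\Gamma,\ell)\le\Phi(H_u,\ell+C)$ for a constant $C$. It remains to prove that

$$
\limsup_{\ell\to\infty}\frac{\Phi(H_u,\ell)}{\ell^2\log\log\ell}\le\frac2{\pi^2}. \tag{8}
$$

Fix an integer $J\ge1$ and a number $0<\kappa<\pi^2/2$. For large $\ell$, choose $k$ with $n_{k-1}<\ell+3\le n_k$, so that $\log k\sim\log\log\ell$. In what follows, the $O(\cdot)$ and $o(\cdot)$ terms may depend on $J$ and $\kappa$.

*Removing the early and late factors.* By (6), $\|H_u-H[F_k]\|\le e^{-\ell}/2$. Write $F_k=F_{k-J}G$, where $G=\prod_{k-J<m\le k}S_m$. Then

$$
H[F_k]=H[F_{k-J}]\,G+F_{k-J}\,H[G].
$$

The first term has rank at most $2\deg F_{k-J}\le C2^{-J}\ell\log k$, with $C$ independent of $J$. In the second term, $|F_{k-J}|\le3$.

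*The poles of $G$.* A pole of $T_m$ has $|\beta_m|=1$, so it lies on the imaginary axis. On that axis,

$$
\beta_m(\mathrm i\xi)^{2n_m}=e^{-\mathrm i\vartheta(\xi)},\qquad\vartheta(\xi)=4n_m\sum_{\alpha\in\mathcal A_m}\arctan\frac\xi\alpha .
$$

The poles are the points where $\vartheta\in\pi+2\pi\mathbb Z$. They are simple, with residues $1/\vartheta'(\xi)>0$. Expanding $T_m$ at infinity shows that $T_m(\infty)=1/2$ and that the residues sum to $n_m\sum\alpha\le4n_m$. Hence

$$
|S_m(z)|\le1+\frac{4n_m}{|\operatorname{Re}z-c_m|}.
$$

The $J$ lines $\operatorname{Re}z=c_m$ are at least $4w_k$ apart. So $G$ has simple poles, and for large $\ell$,

$$
G(s)=\text{const}+\sum_p\frac{\gamma_p}{s-p},\qquad\sum_p|\gamma_p|\le4Jn_k\Big(1+\frac{n_k}{w_k}\Big)^{J-1}\le\ell^{2J}.
$$

For each of the $J$ factors, $1/(kw_m)=O(\log^2k)$. This gives $\vartheta(1/k)=O(\ell\log\log k)$. Also, $\vartheta(\infty)-\vartheta(1)\le4n_m\sum\alpha=O(\ell)$. Thus only $O(\ell\log\log k)$ poles have $|\operatorname{Im}p|$ outside $[1/k,1]$, and each of them contributes rank at most two to $H[G]$.

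Let $\mathcal P$ be the set of remaining poles, and let $H_*$ be their contribution to $H[G]$. Lemma 4.2(b) gives

$$
\Phi(H_u,\ell)\le\Phi(H_*,\ell+\log6)+\big(C2^{-J}+o(1)\big)\ell^2\log k. \tag{9}
$$

By (4), the kernel of $H_*$ is

$$
-\frac12\sum_{p\in\mathcal P}\gamma_p\,
\frac{\cos\frac{\pi t}2\cos\frac{\pi t'}2-\sin\frac{\pi t}2\sin\frac{\pi t'}2}{(s-p)(s'-p)} .
$$

So $H_*=Y^{\mathrm T}DY$, where $D$ is diagonal with $\|D\|\le1$. The operator $Y$ is a stack of four operators from $L_2[-1,1]$ to $\ell_2$, with kernels

$$
\frac{|\gamma_p|^{1/2}\mu(t)}{s-p}. \tag{10}
$$

Here $\mu(t)$ is $\cos(\pi t/2)$ or $\sin(\pi t/2)$, and $p$ ranges over the part of $\mathcal P$ in the upper or the lower half-plane.

*A small Blaschke product.* We treat the upper half-plane; the lower is symmetric. Each $p\in\mathcal P$ has $|\operatorname{Re}p-c_k|=O(1/(k\log^2k))$. So we can write

$$
p=c_k+\mathrm ie^{\zeta_0+\mathrm i\psi},\qquad-\log k\le\zeta_0\le1,
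$$

where $\psi\to0$ uniformly as $k\to\infty$. For real $\zeta$,

$$
-\log\Big|\frac{p-c_k-\mathrm ie^\zeta}{p-c_k+\mathrm ie^\zeta}\Big|=h_\psi(\zeta-\zeta_0),\qquad
h_\psi(\zeta)=\frac12\log\frac{\cosh\zeta+\cos\psi}{\cosh\zeta-\cos\psi}.
$$

For $|\psi|<\pi/2$, the function $h_\psi(\zeta)$ is positive and decreases in both $|\zeta|$ and $|\psi|$. Moreover,

$$
\int_{\mathbb R}h_0=\int_{\mathbb R}\log\coth\frac{|\zeta|}2\,d\zeta=\frac{\pi^2}2 .
$$

By monotone convergence, we may fix $\psi_0>0$ and $R$ such that $\kappa':=\int_{-R}^Rh_{\psi_0}>\kappa$.

For $n\ge1$, divide $[-\log k-R,\,1+R]$ into $n$ equal cells. Let $b$ be the Blaschke product of the upper half-plane with a zero at $c_k+\mathrm ie^\zeta$ for each cell midpoint $\zeta$. For $n=0$, take $b=1$. Comparing a sum with an integral, with error at most the total variation of $h_{\psi_0}$, gives

$$
-\log|b(p)|\ge\frac{\kappa'n}{\log k+2R+1}-2h_{\psi_0}(0)\ge\frac{\kappa n}{\log k}-O(1).
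$$

This holds for all large $k$, uniformly in $n$ and $p$.

*Conclusion.* Write

$$
\frac1{s-p}=\frac{b(s)-b(p)}{(s-p)\,b(s)}+\frac{b(p)}{(s-p)\,b(s)} .
$$

The first kernel has rank at most $n$. The second has modulus at most $k|b(p)|$ for real $s$. Estimating the Hilbert–Schmidt norm of the second part shows that each operator (10) is within $\ell^{J+1}e^{-\kappa n/\log k}$ of rank $n$, once $\ell$ is large. Hence

$$
\sigma_{4n+1}(Y)\le2\ell^{J+1}e^{-\kappa n/\log k}\qquad\text{for all }n\ge0 .
$$

Lemma 4.2(c) now gives, with $\lambda=\ell/2+O(\log\ell)$,

$$
\Phi(H_*,\ell+\log6)\le8\sum_{n\ge0}\Big(\lambda-\frac{\kappa n}{\log k}\Big)_+
=\Big(\frac1\kappa+o(1)\Big)\ell^2\log k .
$$

By (9), the limit superior in (8) is at most $1/\kappa+C2^{-J}$. Letting $\kappa\to\pi^2/2$ and $J\to\infty$ proves (8). Together with (5) and (7), this proves Theorem 6.1. ∎

## 7 Example

The window used throughout [1] equals

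$$
\sin\Big(\frac\pi2\sin^2\frac{\pi(t+\eta)}{4\eta}\Big)
$$

on its rising edge. Its profile is $q(t)=\tan\big(\frac\pi4\sin\frac{\pi t}{2\eta}\big)$ for $|t|\le\eta$.

**Proposition 7.1.** *For this window and any fixed $\eta<1/2$, the overhead $\Delta_g(\epsilon)$ lies between two positive multiples of $\log^2(1/\epsilon)$ for all small $\epsilon$.*

*Proof.* As $t\uparrow\eta$, the quantity $1-q(t)$ is comparable to $(\eta-t)^2$. So $t(\ell)-t(\ell/2)=O(e^{-\ell/4})$, and Proposition 6.2 gives $\Phi(\Gamma,\ell)\ge c\ell^3$ for large $\ell$. Therefore

$$
\nu(\Gamma,e^{-\ell})\ge\frac{\Phi(\Gamma,\ell)}\ell\ge c\ell^2 .
$$

As a function of $s=\sin\pi t$, the profile is continuous on $[-1,1]$, and it extends analytically from each of three closed subintervals. Such a function has uniform rational approximants of degree $m$ with error $O(e^{-c\sqrt m})$ [18]. By (4), $\nu(\Gamma,e^{-\ell})=O(\ell^2)$. Theorem 3.1 turns these two estimates into the claim. ∎

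The agreement with the Slepian spectrum observed in [1] therefore cannot persist at high bandwidth. For fixed small $\epsilon$, the Slepian count (1) exceeds $\Omega/\pi$ by an unbounded amount, while the count for this window stays within $O(\log^2(1/\epsilon))$ above $\Omega/\pi$.
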